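# The largest exponent for local optima of a mean-field spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Sherrington–Kirkpatrick Hamiltonian with i.i.d. couplings whose law is symmetric and atomless and may depend on the number of spins. We prove a variational formula for the exponent of the expected number of local optima, uniformly over these laws, and we maximize it. The maximum is an explicit constant, about $0.2015$, and it strictly exceeds the Gaussian value $0.1992$. We also show that the exponent is asymptotically at least $0.158$ for all such laws, and that slowly varying tails give $\log\frac{1+\sqrt2}{2}\approx0.1882$.

## 1. Local optima with general couplings

Let $\mathcal M$ be the set of symmetric atomless probability measures on $\mathbb R$. Given $\mu\in\mathcal M$, let $W$ be a symmetric $n\times n$ matrix with zero diagonal whose entries above the diagonal are independent with law $\mu$. Put
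$$H(\sigma)=\sum_{i<j}\sigma_i\sigma_jW_{ij},\qquad \sigma\in\{-1,+1\}^n .$$
A configuration is a *local optimum* if no single spin flip lowers $H$. We write $N_n$ for the number of local optima and
$$\alpha_n(\mu)=\frac1n\log\mathbb E N_n .$$

For Gaussian $\mu$, Addario-Berry, Devroye, Lugosi and Oliveira [1] proved that $\alpha_n(\mu)\to\alpha^*\approx0.1992$. This confirmed calculations of Tanaka and Edwards [15], Bray and Moore [3] and De Dominicis et al. [8]. With $\Phi$ the standard normal distribution function, the constant can be written as
$$\alpha^*=\max_{s}\left\{\log(2\Phi(s))-s^2/2\right\};\tag{1.1}$$
see [12], or Section 5 below.

We ask how far this exponent can be moved by changing $\mu$. No moments are assumed, and $\mu$ may depend on $n$. Thus Lévy spin glasses are included, as are diluted models in which a small perturbation breaks ties.

### 1.1 Results

For $b>0$ define
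$$\tau(b)=\frac{e^{-b}}{b\sinh 2b},\qquad \nu(b)=\tau(b)\sqrt{\cosh 2b},$$
and let
$$c_*=\int_0^\infty\left(\sqrt{\cosh 2b}-\cosh b\right)\tau(b)\,db,\qquad \alpha_+=\frac{\log2}{2}-c_* .$$
Let $\mu_n\in\mathcal M$ have density
$$\frac{\nu(|w|)}{2(n-1)}\,\mathbf 1_{\{|w|>\epsilon_n\}},$$
where $\epsilon_n$ makes the total mass one. Since $\nu(b)\sim1/(2b^2)$ at zero, $\epsilon_n\sim1/(2n)$. So $\mu_n$ has a Cauchy tail, damped exponentially at about $n$ times the size of a typical coupling.

**Theorem 1.**

(a) *We have $\alpha_+>\alpha^*$ and*
$$\lim_{n\to\infty}\ \sup_{\mu\in\mathcal M}\alpha_n(\mu)=\lim_{n\to\infty}\alpha_n(\mu_n)=\alpha_+ .$$

(b) *For all sufficiently large $n$, every $\mu\in\mathcal M$ satisfies $\alpha_n(\mu)\ge0.158$.*

Numerical integration gives $\alpha_+\approx0.2015$; the proof of $\alpha_+>\alpha^*$ does not use this value. The Gaussian exponent can therefore be beaten, but only by about one percent.

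The next theorem concerns laws that do not depend on $n$. Put $\alpha_0=\log\frac{1+\sqrt2}2\approx0.1882$.

**Theorem 2.**

(a) *If $\mu\in\mathcal M$ is in the domain of attraction of the normal law, then $\alpha_n(\mu)\to\alpha^*$.*

(b) *If $\mu\in\mathcal M$ and $x\mapsto\mu((x,\infty))$ is slowly varying at infinity, then $\alpha_n(\mu)\to\alpha_0$.*

(c) *There is a $\mu\in\mathcal M$ with $\limsup_n\alpha_n(\mu)=\alpha_+$ and $\liminf_n\alpha_n(\mu)\le\alpha_0$.*

Thus $\alpha_+$ is optimal even for fixed laws, and the limit found in [1] need not exist outside the Gaussian domain of attraction.

Both theorems come from one formula. Let $X,X_1,X_2,\dots$ be independent with law $\mu$, and set
$$\Lambda_d(\mu)=\sup\Big\{2\,\mathbb E\Big[\mathbf 1_{\{X_1+\dots+X_d>0\}}\prod_{j=1}^du(X_j)\Big]:\ u\ge0,\ \mathbb E\,u(X)^2=1\Big\}.\tag{1.2}$$

**Theorem 3.** *As $n\to\infty$,*
$$\sup_{\mu\in\mathcal M}\left|\alpha_n(\mu)-\log\Lambda_{n-1}(\mu)\right|\to0 .$$

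We do not determine the smallest possible exponent. Our results place it between $0.158$ and $\alpha_0$. Also, as in [1], all statements concern $\mathbb EN_n$. The upper bound passes to the typical value of $N_n$ by Markov's inequality, but we make no such claim for the lower bounds.

Symmetry cannot be dropped. If $n$ is even and all couplings are close to $1$, then all $\binom n{n/2}$ balanced configurations are local optima.

### 1.2 Universality, heavy tails and earlier work

The proof in [1] starts from the joint Gaussian density of the local fields. McKenna and Wu [12] recently extended the result to mixed Ising models, external fields and gapped states, again with Gaussian disorder.

For other couplings, Dandi, Gamarnik and Zdeborová [5] prove universality of thresholds for the existence of approximate local optima, under moment assumptions. Minzer, Sah and Sawhney [13] treat exactly stable bisections of $G(n,1/2)$. Dean [7] computed the exponent for $\pm1$ couplings on random regular graphs and recovered $\alpha^*$ at large degree. For critical points of spherical models, Kim [11] shows that annealed complexity can fail to be universal.

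Heavy-tailed mean-field spin glasses go back to Cizeau and Bouchaud [4]. The case in Theorem 2(b) is a mean-field version of the highly disordered model, whose metastable states were described by Newman and Stein [14]. We know of no earlier work that optimizes the exponent over the coupling law.

Formula (1.2) is a Bethe approximation. We prove it by removing one vertex at a time, with an ascent step due to Baum and Eagon [2] and a permanent calculation of the kind used by Han and Niles-Weed [10]. A Fourier transform then turns the maximization over $\mu$ into a concave problem, which we solve exactly. The lower bound combines this transform with Jensen's inequality, as in Haagerup's work on Khintchine's inequality [9].

## 2. The probability of local optimality

In this section we prove Theorem 3. Norms and inner products are those of $L^2(\mu)$ and its tensor powers, and $\bar u=\mathbb E\,u(X)$.

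Let $S_i=\sum_jW_{ij}$. Flipping spin $i$ changes $H(\sigma)$ by $-2\sum_j\sigma_i\sigma_jW_{ij}$, and the matrix $(-\sigma_i\sigma_jW_{ij})$ has the same law as $W$. Hence
$$\mathbb EN_n=\mathbb E\prod_{i=1}^n2\cdot\mathbf 1_{\{S_i>0\}} .$$

Fix $\delta\in(0,1)$, and put
$$F(s)=\delta+2\cdot\mathbf 1_{\{s>0\}},\qquad Z=\mathbb E\prod_iF(S_i).$$
The variables $2\cdot\mathbf 1_{\{S_i>0\}}$ are increasing functions of the couplings and have mean one. By Harris's inequality, the product of any subset of them has expectation at most $\mathbb EN_n$. Expanding $Z$ therefore gives
$$\mathbb EN_n\le Z\le(1+\delta)^n\,\mathbb EN_n.\tag{2.1}$$
In this section and in Section 6.1, the letter $L$ and the constants in $O(\cdot)$ depend only on $\delta$. The value of $L$ may change at each occurrence.

Let $D=(2+\delta)/\delta$. Let $\mathcal U$ be the set of positive nondecreasing functions $u$ with $\|u\|=1$ and $\sup u\le D\inf u$. Such functions take values in $[1/D,D]$. Define
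$$M_m(s,u)=\mathbb E\Big[F(s+X_1+\dots+X_m)\prod_{j=1}^mu(X_j)\Big].$$
For $u\ge0$ we have
$$\delta\,\bar u^m\le M_m(s,u)\le(2+\delta)\,\bar u^m.\tag{2.2}$$

The map $u\mapsto M_d(0,u)$ is weakly continuous on the unit ball, since it is a uniform limit of polynomials in finitely many linear functionals. It therefore has a maximizer, which can be taken nonnegative and of norm one. By the Lagrange condition, this maximizer is almost everywhere proportional to $w\mapsto M_{d-1}(w,u)$, so it has a version in $\mathcal U$. Consequently
$$\Lambda_d(\mu)\le\max_{u\in\mathcal U}M_d(0,u)\le\Lambda_d(\mu)+\delta.\tag{2.3}$$

The following lemma describes the removal of one vertex. Its proof is in Section 6.1.

**Lemma 1.** *Let $k\ge9$, $m=k-1$, $u\in\mathcal U$ and $s_1,\dots,s_k\in\mathbb R$. Put*
$$g_i(w)=\frac{M_{m-1}(s_i+w,u)}{M_m(s_i,u)},\qquad g=\frac1k\sum_{i=1}^kg_i,$$
$$R=\frac{\mathbb E\big[F(s_k+X_1+\dots+X_m)\prod_{i\le m}g_i(X_i)\big]}{M_m(s_k,u)} .$$

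(i) *The function $v=\sqrt{ug}$ belongs to $\mathcal U$, and*
$$\sum_{i\le k}\log\frac{M_m(s_i,v)}{M_m(s_i,u)}\ge\frac{k^2\|g-u\|^2}{L}.$$

(ii) *If $\bar u^k\ge D^{-3}$, then $R\le L$ and $|R-1|\le L\big(\sqrt k\,\|g-u\|+k^{-1/2}\big)$.*

*Proof of Theorem 3.* Let $\mathcal F_k$ be generated by the couplings with an endpoint larger than $k$. At stage $k$, write
$$s_i=\sum_{j>k}W_{ij}\quad(i\le k),\qquad B_k=\prod_{i>k}F(S_i),$$
$$\Pi_k(u)=B_k\prod_{i\le k}M_{k-1}(s_i,u),\qquad \Pi_k^*=\sup_{u\in\mathcal U}\Pi_k(u).$$
With $R$ as in Lemma 1,
$$\mathbb E[\Pi_{k-1}(u)\mid\mathcal F_k]=R\,\Pi_k(u).\tag{2.4}$$

For every probability measure, the monotone functions from $\mathbb R$ to $[0,1]$ can be covered by $e^{C/\epsilon}$ balls of radius $\epsilon$ in $L^2$, where $C$ is an absolute constant [16, Theorem 2.7.5]. So $\mathcal U$ has an $n^{-3/4}$-net $\mathcal N\subset\mathcal U$ that contains the function $1$ and has at most $\exp(Ln^{3/4})$ elements. Put
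$$\Psi_k=\sum_{u\in\mathcal N}\Pi_k(u).$$
We show that $\Psi_k$ is almost a martingale as $k$ decreases from $n$ to $k_0=\lceil n^{9/10}\rceil$. Throughout, $n$ is large and $k_0\le k\le n$.

Call $u$ *tame* if $\bar u^k\ge D^{-3}$. If $u\in\mathcal U$ is not tame, then (2.2) and $(k-1)(k-2)\ge2k^2/3$ give
$$\max\{\Pi_k(u),\Pi_{k-1}(u)\}\le B_k(2+\delta)^kD^{-2k}\le D^{-k}\,\Pi_k(1).\tag{2.5}$$

If $u$ is tame, then $M_{k-1}(s,u)\ge1/L$. For $u'\in\mathcal N$ within $n^{-3/4}$ of $u$, we have
$$\big\|u^{\otimes(k-1)}-u'^{\otimes(k-1)}\big\|\le\sqrt k\,\|u-u'\|\le n^{-1/4}.$$
Hence $\Pi_k(u')\ge e^{-Ln^{3/4}}\Pi_k(u)$. Together with (2.5), this shows that
$$\Psi_k=\Pi_k^*\,e^{O(n^{3/4})}.\tag{2.6}$$

Call $u\in\mathcal N$ *good* if it is tame and $\Pi_k(u)\ge e^{-n^{4/5}}\Pi_k^*$. For good $u$, Lemma 1(i) gives $k^2\|g-u\|^2\le Ln^{4/5}$. Lemma 1(ii) then gives $R=1+O(n^{-1/20})$.

By (2.4)–(2.6) and the bound $R\le L$ for tame $u$, the other elements of $\mathcal N$ contribute at most $\exp(Ln^{3/4}-n^{4/5})\Psi_k$ to each of $\Psi_k$ and $\mathbb E[\Psi_{k-1}\mid\mathcal F_k]$. Therefore
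$$\mathbb E[\Psi_{k-1}\mid\mathcal F_k]=\big(1+O(n^{-1/20})\big)\Psi_k,$$
and so $\mathbb E\Psi_{k_0}=\Psi_n\,e^{O(n^{19/20})}$.

Both $\Psi_{k_0}$ and $\prod_iF(S_i)$ equal $B_{k_0}e^{O(n^{9/10})}$. Moreover $\Pi_n^*=\max_{\mathcal U}M_{n-1}(0,u)^n$. Taking $u=1$ in (1.2) shows that $\Lambda_{n-1}\ge1$, so (2.1), (2.3) and (2.6) yield
$$|\alpha_n(\mu)-\log\Lambda_{n-1}(\mu)|\le\delta+Ln^{-1/20}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

## 3. Approximating the variational problem

From now on $S=X_1+\dots+X_d$. For a function $u\ge0$ we write
$$U=\prod_{j\le d}u(X_j),\qquad \check U=\prod_{j\le d}u(-X_j).$$
By symmetry, the quantity in (1.2) satisfies
$$2\,\mathbb E[U\mathbf 1_{\{S>0\}}]=\mathbb E\big[U\mathbf 1_{\{S>0\}}+\check U\mathbf 1_{\{S<0\}}\big]\le\mathbb E\max(U,\check U).\tag{3.1}$$
Equality holds if $U\ge\check U$ whenever $S>0$.

Let $\rho(dt)=dt/(\pi(1+t^2))$ be the Cauchy law. For $x,y\ge0$ put
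$$K_t(x,y)=\sqrt{xy}\,\cos\Big(\frac t2\log\frac xy\Big),$$
with $K_t(x,y)=0$ if $xy=0$. Since $\int\cos(tb)\,\rho(dt)=e^{-|b|}$, we have $\int K_t(x,y)\,\rho(dt)=\min(x,y)$.

To a function $u$ we attach the nonnegative quantities
$$c=d(1-\bar u),\qquad \psi(t)=d\,\mathbb E\big[u(X)-K_t(u(X),u(-X))\big].\tag{3.2}$$

**Lemma 2.** *If $u\ge0$, $\|u\|\le1$ and $c\le2$, then, with absolute implied constants,*
$$\bar u^d=e^{-c}+O(d^{-1}),\qquad \mathbb E\min(U,\check U)=e^{-c}\int e^{-\psi}\,d\rho+O(d^{-1/2}).$$

*Proof.* We use the bound $|(1-x/d)^d-e^{-x}|\le1/d$, valid for $0\le x\le d$. It gives the first claim at once.

Next, $K_t(U,\check U)$ is the real part of the product of the independent variables $u(X_j)^{(1+it)/2}u(-X_j)^{(1-it)/2}$. By symmetry each has the real mean $1-(c+\psi(t))/d$. Thus
$$\mathbb E\min(U,\check U)=\int\Big(1-\frac{c+\psi}d\Big)^d\,d\rho,$$
and the integrand has modulus at most one.

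The inequality $1-\cos tb\le t^2(\cosh b-1)$ implies
$$\frac{x+y}2-K_t(x,y)\le(1+t^2)\frac{(\sqrt x-\sqrt y)^2}2 .$$
Therefore
$$\psi(t)\le2d(1+t^2)\|\sqrt u-1\|^2\le2d(1+t^2)\|u-1\|^2\le4c(1+t^2).$$
For $d\ge90$ and $|t|\le\sqrt d/3$, it follows that $c+\psi(t)\le d$, so the integrand is within $1/d$ of $e^{-c-\psi(t)}$. The other values of $t$ have $\rho$-measure $O(d^{-1/2})$. ∎

Under the hypotheses of Lemma 2, we obtain
$$\mathbb E\max(U,\check U)=J(c,\psi)+O(d^{-1/2}),\qquad J(c,\psi):=e^{-c}\Big(2-\int e^{-\psi}\,d\rho\Big).\tag{3.3}$$

The maximization of $J$ rests on the function
$$h(t)=\frac1{\sqrt\pi}\Big|\Gamma\Big(\frac{3+it}4\Big)\Big|^2 .$$
Write $\psi_*=-\log h$. The next lemma is proved in Section 6.2.

**Lemma 3.** *For all $x,y\ge0$ and $t\in\mathbb R$,*
$$\int K_t(x,y)\,h(t)\,\rho(dt)=x+y-\sqrt{x^2+y^2},\tag{3.4}$$
$$\psi_*(t)=\int_0^\infty(\cosh b-\cos tb)\,\tau(b)\,db.\tag{3.5}$$
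*Moreover,*
$$\int h\,d\rho=2-\sqrt2,\qquad\int(1+t^2)h\,d\rho=\sqrt2,\qquad\int\psi_*h\,d\rho=\sqrt2\,c_* .$$

**Lemma 4.** *If $\psi\ge0$ and $\int\psi h\,d\rho\le\sqrt2\,c$, then*
$$J(c,\psi)\le J(c_*,\psi_*)=e^{\alpha_+}.$$
*The inequality is strict unless $\psi=\psi_*$ almost everywhere.*

*Proof.* By convexity, $e^{-\psi}\ge h\,(1+\psi_*-\psi)$, with equality only where $\psi=\psi_*$. Integrating and using Lemma 3,
$$J(c,\psi)\le\sqrt2\,e^{-c}(1+c-c_*)\le\sqrt2\,e^{-c_*}=J(c_*,\psi_*).\qquad∎$$

## 4. Proof of the main theorem

By Theorem 3, it suffices to study $\Lambda_d$ with $d=n-1$.

### 4.1 The largest exponent

*The upper bound.* Since $\Lambda_d\ge1$, we may restrict (1.2) to functions $u$ whose value is at least one. These satisfy $2\bar u^d\ge1$, so $c\le\log2$. By (3.4) and Jensen's inequality,
$$\int\psi h\,d\rho=d\Big(\mathbb E\sqrt{u(X)^2+u(-X)^2}-\sqrt2\,\bar u\Big)\le\sqrt2\,d(1-\bar u)=\sqrt2\,c .$$
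Now (3.1), (3.3) and Lemma 4 give
$$\Lambda_d(\mu)\le e^{\alpha_+}+O(d^{-1/2})$$
uniformly in $\mu\in\mathcal M$.

*The example.* Take $\mu=\mu_n$ and
$$u_*(w)=\frac{e^w}{\sqrt{\cosh2w}} .$$
Since $u_*(w)^2+u_*(-w)^2=2$, we have $\|u_*\|=1$. Also $U/\check U=e^{2S}$, so (3.1) is an equality. The quantities (3.2) are
$$c=\int_{\epsilon_n}^\infty\big(\sqrt{\cosh2b}-\cosh b\big)\tau(b)\,db,\qquad\psi(t)=\int_{\epsilon_n}^\infty(\cosh b-\cos tb)\,\tau(b)\,db.\tag{4.1}$$
They converge to $c_*$ and $\psi_*(t)$. We have $c_*<\log 2$, because $e^{\alpha_+}=\sqrt2\,e^{-c_*}$ is at least $J(0,0)=1$ by Lemma 4. So (3.3) applies, and dominated convergence gives $\liminf_n\Lambda_{n-1}(\mu_n)\ge e^{\alpha_+}$.

*Comparison with the Gaussian law.* For $s\ge0$,
$$\int e^{-s^2(1+t^2)/2}\rho(dt)=2-2\Phi(s),$$
since the two sides agree at $0$ and have the same derivative. Let $s>0$ be the maximizer in (1.1). Then $e^{\alpha^*}=J(c,\psi)$ with $c=s^2/2$ and $\psi(t)=c(1+t^2)$.

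By Lemma 3, this pair satisfies the hypothesis of Lemma 4. By Stirling's formula $\psi_*$ grows linearly, so $\psi\ne\psi_*$. Hence $\alpha^*<\alpha_+$. This proves Theorem 1(a). ∎

### 4.2 The lower bound

For $r\in(0,1)$ and $l\ge0$, let $\kappa(r)=\sqrt{1+r^2}-1$ and
$$T(l,r)=\int\Big(1-\exp\Big\{-l\big(1-\sqrt{1-r^2}\,\cos(t\operatorname{artanh}r)\big)\Big\}\Big)\rho(dt).$$
The following estimate is proved in the appendix.

**Lemma 5.** *We have $T(l,r)\ge r(1-e^{-l})$. For $0\le x\le1/4$, the function $r\mapsto T(x/\kappa(r),r)$ is nonincreasing.*

Put $b_0=\operatorname{artanh}(1/2)$ and $\kappa_0=\kappa(1/2)$. For a threshold $y>0$, define
$$r(w)=\tanh\big(b_0\min(|w|/y,1)\big),\qquad u(w)=\frac{1+r(w)\operatorname{sgn}w}{\sqrt{1+r(w)^2}} .$$
Then $\|u\|=1$, and with $r=r(X)$,
$$c=d\,\mathbb E\frac{\kappa(r)}{\sqrt{1+r^2}} .$$
As $y$ increases from $0$ to $\infty$, this moves continuously from $d\kappa_0/(1+\kappa_0)$ to $0$. For $d\ge2$ we can therefore choose $y$ so that $c=\frac65\kappa_0$, which is less than $1/4$.

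Let $c_1$ be the contribution to $c$ from $\{|X|\le y\}$. Let $v(w)=u(w)\mathbf 1_{\{|w|\le y\}}$, and define $V,\check V$ from $v$ as $U,\check U$ are defined from $u$. Then
$$\ell:=d(\bar u-\bar v)=\frac{c-c_1}{\kappa_0},\qquad d(1-\bar v)=c+\ell<2 .$$
We have
$$\Lambda_d(\mu)\ge\bar u^d+\mathbb E[(U-V)\operatorname{sgn}S]+\mathbb E[V\operatorname{sgn}S],\tag{4.2}$$
and we bound the last two terms separately.

*Some summand exceeds $y$.* Under the probability measure proportional to $U\,d\mathbb P$, and given the moduli $|X_j|$, the signs are independent with means $r(X_j)$. Suppose that the largest modulus $a$ exceeds $y$. Then $r(X_j)\ge\tanh(b_0|X_j|/a)$ for all $j$.

Lowering the means to these values can only lower the mean of $\operatorname{sgn}S$. After this change, a sign vector has probability proportional to $e^{b_0S/a}$. Pairing each sign vector with its negative shows that $\operatorname{sgn}S$ has the largest mean among all odd $\pm1$-valued functions of the signs. In particular, its mean is at least that of the sign of the largest summand, which is $1/2$. Hence
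$$\mathbb E[(U-V)\operatorname{sgn}S]\ge\tfrac12(\bar u^d-\bar v^d)=\tfrac12e^{-c}(1-e^{-\ell})+O(d^{-1}).$$

*No summand exceeds $y$.* Here $V/\check V=e^{2b_0S/y}$, while $V=\check V=0$ otherwise. By Lemma 2,
$$\mathbb E[V\operatorname{sgn}S]=\bar v^d-\mathbb E\min(V,\check V)=e^{-c-\ell}\int(1-e^{-\psi})\,d\rho+O(d^{-1/2}),$$
where $\psi$ is attached to $v$ by (3.2).

If $c_1>0$, let $\omega$ be the law of $r(X)$ when $\mu$ is reweighted by $\kappa(r)(1+r^2)^{-1/2}\mathbf 1_{\{|X|\le y\}}$ and normalized. This is a probability measure on $(0,1/2]$, and
$$\psi(t)=\int\frac{c_1}{\kappa(r)}\Big(1-\sqrt{1-r^2}\,\cos(t\operatorname{artanh}r)\Big)\,\omega(dr).$$
Jensen's inequality and Lemma 5 give
$$\int(1-e^{-\psi})\,d\rho\ge\int T\Big(\frac{c_1}{\kappa(r)},r\Big)\,\omega(dr)\ge T\Big(\frac{c_1}{\kappa_0},\frac12\Big)\ge\tfrac12\big(1-e^{-c_1/\kappa_0}\big).$$
The resulting bound is trivial if $c_1=0$.

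Since $\ell+c_1/\kappa_0=6/5$, substitution in (4.2) yields
$$\Lambda_d(\mu)\ge e^{-6\kappa_0/5}\,\frac{3-e^{-6/5}}2-O(d^{-1/2})$$
uniformly in $\mu$. The logarithm of the main term is $0.15802\ldots$, which proves Theorem 1(b). ∎

## 5. Laws that do not depend on $n$

*Proof of Theorem 2(a).* Choose $a_d$ so that $S/a_d$ converges in law to a standard normal, and put $\xi=X/a_d$. Then $d\,\mathbb E(1-\cos t\xi)\to t^2/2$ for every $t$. The product-to-sum formulas give
$$d\,\mathbb E(1-\cos t\xi)^2\to0,\qquad d\,\mathbb E[\sin t\xi\,\sin t'\xi]\to tt' .$$
It follows that
$$d\,\big\|e^{it\xi}-1-it\sin\xi\big\|^2\to0,\qquad d\,\|\sin\xi\|^2\to1.\tag{5.1}$$

Consider any sequence of functions $u\ge0$ with $\|u\|=1$ and $\bar u^d\ge1/2$. Write $u=\bar u(1+g)$. Then $\bar u^{-2}=1+\|g\|^2$, so $d\|g\|^2$ is bounded and $\bar u^d=e^{-d\|g\|^2/2}+o(1)$.

Put $s=d\,\mathbb E[g(X)\sin\xi]$. By (5.1) and Cauchy–Schwarz, $s^2\le d\|g\|^2+o(1)$ and
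$$\mathbb E\big[(1+g(X))e^{it\xi}\big]=1+\frac{its-t^2/2+o(1)}d .$$
So if the summands have law $(1+g)\mu$, then $S/a_d-s$ converges in law to a standard normal. Therefore
$$2\,\mathbb E[U\mathbf 1_{\{S>0\}}]=2e^{-d\|g\|^2/2}\Phi(s)+o(1)\le2e^{-s^2/2}\Phi(s)+o(1).$$

The maximizer $s_0$ in (1.1) satisfies $s_0=\Phi'(s_0)/\Phi(s_0)\in(0,1)$. The choice $g=s_0\sin\xi$ is thus admissible, and it attains the maximum asymptotically. Hence $\log\Lambda_d(\mu)$ converges to the right side of (1.1), and Theorem 3 applies. ∎

For the other two parts, let $\eta_d(\mu)$ be the probability that $S$ and its summand of largest modulus have different signs.

**Lemma 6.** *If $d\to\infty$ along a sequence and $\lambda_d\in\mathcal M$ satisfy $\eta_d(\lambda_d)\to0$, then $\log\Lambda_d(\lambda_d)\to\alpha_0$.*

*Proof.* Define $\Lambda_d^0$ as in (1.2), with the event $\{S>0\}$ replaced by the event that the summand of largest modulus is positive. The change of variables $x\mapsto2\mu((-\infty,x])-1$ shows that $\Lambda_d^0$ does not depend on $\mu\in\mathcal M$. By Cauchy–Schwarz,
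$$|\Lambda_d(\mu)-\Lambda_d^0|\le2\sqrt{\eta_d(\mu)}.$$
By Theorem 3, it is now enough to find one sequence of laws with $\eta_{n-1}\to0$ and $\alpha_n\to\alpha_0$.

Let $\log|X|$ be uniform on $[0,8^n]$. Outside an event of probability $O(n^58^{-n})$, the moduli of any two couplings differ by a factor larger than $n$. Then every $S_i$ has the sign of its largest term.

Call an edge *dominant* if its modulus is the largest at both of its endpoints, and let $Q$ be the number of dominant edges. The $n$ row maxima occupy $n-Q$ distinct edges. Averaging over the signs gives $\mathbb EN_n=\mathbb E2^Q+o(1)$.

Fix disjoint edges $e_1,\dots,e_k$. They are dominant and increasing in modulus exactly when, for each $j$, the edge $e_j$ is the largest of the $j(2n-2j-1)$ edges meeting $e_1\cup\dots\cup e_j$. These sets of edges are nested, so the $k$ events are independent. Summing over ordered matchings,
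$$\mathbb E2^Q=\sum_k\mathbb E\binom Qk=\sum_{0\le k\le n/2}\frac{n!}{(n-2k)!\,k!\,2^k}\prod_{j=1}^k\frac1{2n-2j-1}.$$
By Stirling's formula, the exponent of this sum is the maximum over $x\in[0,1/2]$ of
$$(1-x)\log(1-x)-(1-2x)\log(1-2x)-x\log(4x).$$
The maximum occurs where $(1-2x)^2=4x(1-x)$, that is, at $x=(2-\sqrt2)/4$. Its value is $\log\frac{1-x}{1-2x}=\alpha_0$. ∎

*Proof of Theorem 2(b).* Darling [6] proved that, for a slowly varying tail,
$$\frac{\sum_{j\le d}|X_j|}{\max_{j\le d}|X_j|}\to1\quad\text{in probability}.$$
Thus $\eta_d(\mu)\to0$, and Lemma 6 and Theorem 3 apply. ∎

*Proof of Theorem 2(c).* We place the two examples at alternating scales, as in Doeblin's construction of universal laws. For even $k$, let $\nu_k$ be the measure $\nu(b)\,db$ on $[1/k,k]$. For odd $k$, let it be $db/(kb)$ on $[1,e^{k^2}]$. The total masses $m_k$ tend to infinity.

Choose integers $1=d_0<d_1<\cdots$ with $m_k/d_k\le2^{-k}/d_{k-1}$. With probability $m_k/d_k$, let $|X|$ be $a_k$ times a sample from $\nu_k/m_k$, and say that $X$ has *type* $k$. With the remaining probability, let $|X|$ be uniform on $[0,1]$. The sign of $X$ is independent and uniform. The factors $a_k$ are chosen below.

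In a sample of size $d_k$, a type larger than $k$ appears with probability at most $2^{-k}$. With probability tending to one, the number of terms of type $k$ lies between $1$ and $2m_k$. Let $S'$ be their sum. The law of $S'/a_k$ does not depend on $a_k$, and $S'\ne0$ almost surely when such terms exist.

We can therefore choose the $a_k$ successively so large that the supports of the types are disjoint and increasing, and that
$$\theta_k:=\mathbb P\{\operatorname{sgn}S\ne\operatorname{sgn}S'\}\to0\qquad(d=d_k).$$

For odd $k$ we have $m_k=k$, and the log-moduli of type $k$ are uniform on an interval of length $k^2$. Given that there are at most $2k$ of them, the two largest are within $\log(2k)$ of each other with probability at most $2\log(2k)/k$. Hence $\eta_{d_k}(\mu)\to0$. By Lemma 6, $\alpha_{d_k+1}(\mu)\to\alpha_0$ along odd $k$.

For even $k$, take $u(w)=u_*(w/a_k)$ on the support of type $k$, and $u=1$ elsewhere. Then $\|u\|=1$ and $U/\check U=e^{2S'/a_k}$. By Cauchy–Schwarz, the loss in (3.1) is at most $2\sqrt{\theta_k}$. The quantities $c$ and $\psi$ are given by (4.1) with the integrals taken over $[1/k,k]$. So (3.3) and Theorem 1(a) give $\alpha_{d_k+1}(\mu)\to\alpha_+$ along even $k$, and no larger limit point is possible. ∎

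## 6. Auxiliary results

### 6.1 Removing one vertex

*Proof of Lemma 1.* Write $F_i(w_1,\dots,w_m)=F(s_i+w_1+\dots+w_m)$, so that $M_m(s_i,u)=\langle F_i,u^{\otimes m}\rangle$ and $\|F_i\|\le3$. Each $g_i$ is positive and nondecreasing, and satisfies $\sup g_i\le D\inf g_i$ and $\langle g_i,u\rangle=1$. The same holds for $g$, so $v\in\mathcal U$.

(i) Under the probability density $F_iu^{\otimes m}/M_m(s_i,u)$, each coordinate has density $ug_i$ with respect to $\mu$. By Jensen's inequality,
$$\log\frac{M_m(s_i,v)}{M_m(s_i,u)}\ge m\int ug_i\log\frac vu\,d\mu .$$
Sum over $i$ and use $\log(v/u)\ge1-u/v$. The sum is at least
$$km\int v^2\log\frac vu\,d\mu\ge km\big(1-\langle u,v\rangle\big)=\frac{km}2\|v-u\|^2 .$$
Finally, $|g-u|=|v^2-u^2|/u\le2D^2|v-u|$.

(ii) By (2.2), $M_m(s_i,u)\ge1/L$ for all $i$. Let $x_i=g_i-u$, which is orthogonal to $u$.

For a unit vector $x\perp u$, the $m$ tensors obtained by replacing one factor of $u^{\otimes m}$ by $x$ are orthonormal. Each has inner product $M_m(s_i,u)\langle x_i,x\rangle$ with $F_i$. Bessel's inequality therefore gives $\|x_i\|^2\le L/k$.

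Let $A$ be the symmetrization of $g_1\otimes\dots\otimes g_m$. Since $F_k$ is symmetric, $R=\langle F_k,A\rangle/\langle F_k,u^{\otimes m}\rangle$, and so
$$|R-1|\le L\,\|A-u^{\otimes m}\| .$$
Let $\zeta$ be a uniform permutation of $\{1,\dots,m\}$, and put $Y=\sum_{i\le m}\langle x_i,x_{\zeta(i)}\rangle$. We have $\langle A,u^{\otimes m}\rangle=1$ and $0<\langle g_i,g_j\rangle=1+\langle x_i,x_j\rangle$. Hence
$$\|A-u^{\otimes m}\|^2=\mathbb E\prod_{i\le m}\big(1+\langle x_i,x_{\zeta(i)}\rangle\big)-1\le\mathbb Ee^Y-1 .$$
Each term of $Y$ is $O(1/k)$, so $|Y|\le L$. This proves $R\le L$.

For $i\ne j$, the law of $(\zeta(i),\zeta(j))$ is within $1/m$ of the product law in total variation. So distinct terms of $Y$ have covariance $O(k^{-3})$, and $\operatorname{Var}Y\le L/k$. Also,
$$0\le\mathbb EY=\frac1m\big\|k(g-u)-x_k\big\|^2\le L\big(k\|g-u\|^2+k^{-2}\big).$$
Since $Y$ is bounded,
$$\mathbb Ee^Y-1\le\mathbb EY+L\,\mathbb EY^2\le L\big(k\|g-u\|^2+k^{-1}\big).$$
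Taking square roots completes the proof. ∎

### 6.2 Identities for the extremal law

*Proof of Lemma 3.* Let $G(b)=2\cosh b-\sqrt{2\cosh2b}$. This function and its derivatives decay exponentially, and differentiation gives
$$G-G''=4(2\cosh2b)^{-3/2}.$$
The substitution $z=e^{4b}$ turns the Fourier transform of the right side into a beta integral:
$$\int_{\mathbb R}e^{itb}(G-G'')\,db=\int_0^\infty\frac{z^{(it-1)/4}}{(1+z)^{3/2}}\,dz=\frac{|\Gamma((3+it)/4)|^2}{\Gamma(3/2)}=2h(t).$$
Thus $G$ has Fourier transform $2h(t)/(1+t^2)$. By inversion,
$$\int\cos(tb)\,h(t)\,\rho(dt)=G(b).\tag{6.1}$$
Taking $b=\frac12\log(x/y)$ and multiplying by $\sqrt{xy}$ gives (3.4). When $xy=0$, both sides of (3.4) vanish. Evaluating $G$ and $G-G''$ at $0$ gives the values of $\int h\,d\rho$ and $\int(1+t^2)h\,d\rho$.

Next, $\tau(b)=\frac2b\sum_{j\ge0}e^{-(4j+3)b}$, and for $a>1$,
$$\int_0^\infty(\cosh b-\cos tb)\,e^{-ab}\,\frac{2\,db}b=\log\frac{a^2+t^2}{a^2-1}.$$
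So the exponential of minus the right side of (3.5) equals
$$\prod_{j\ge0}\frac{(j+\frac12)(j+1)}{(j+\frac34)^2+t^2/16}=\frac{|\Gamma((3+it)/4)|^2}{\Gamma(1/2)\,\Gamma(1)}=h(t),$$
by Euler's product for the gamma function. This proves (3.5).

Finally, (3.5), (6.1) and Tonelli's theorem give
$$\int\psi_*h\,d\rho=\int_0^\infty\big((2-\sqrt2)\cosh b-G(b)\big)\tau(b)\,db=\sqrt2\,c_* .\qquad∎$$

## Appendix. A monotonicity estimate

*Proof of Lemma 5.* Put $b=\operatorname{artanh}r$ and $z=l\sqrt{1-r^2}$. Let $Y$ be the difference of independent Poisson variables with means $l(1+r)/2$ and $l(1-r)/2$. In terms of modified Bessel functions,
$$p_j:=\mathbb P\{Y=j\}=e^{-l}e^{jb}I_j(z).$$
Integrating the expansion $e^{z\cos tb}=\sum_{j\in\mathbb Z}I_j(z)\cos(jtb)$ against $\rho$ gives
$$T(l,r)=1-e^{-l}\sum_{j\in\mathbb Z}I_j(z)e^{-|j|b}=\mathbb E\operatorname{sgn}Y .$$

The derivatives of $\mathbb E\operatorname{sgn}Y$ in the two Poisson means are $p_0+p_{-1}$ and $-(p_0+p_1)$. With $q=I_1(z)/I_0(z)$, this gives
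$$\partial_lT=rp_0,\qquad\partial_rT=lp_0\Big(1+\frac q{\sqrt{1-r^2}}\Big).$$
Since $p_0\ge e^{-l}$ and $T(0,r)=0$, the first claim follows.

For the second claim, assume $x>0$. Along $l=x/\kappa(r)$ we have
$$\frac{dl}{dr}=-\frac lr\Big(1+\frac1{\sqrt{1+r^2}}\Big),\qquad\text{so}\qquad\frac{dT}{dr}=lp_0\Big(\frac q{\sqrt{1-r^2}}-\frac1{\sqrt{1+r^2}}\Big).$$
It remains to show that $q\le q_0:=\sqrt{(1-r^2)/(1+r^2)}$.

The function $\log I_0$ is a cumulant generating function, so its second derivative $1-q/z-q^2$ is nonnegative. Using $1/\kappa(r)\le2\sqrt{1+r^2}/r^2$ and $x\le1/4$, we get
$$\frac q{1-q^2}\le z\le\frac{\sqrt{1-r^4}}{2r^2}=\frac{q_0}{1-q_0^2}.$$
Hence $q\le q_0$. ∎
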